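\documentclass[a4paper]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathcal I}
\newcommand{\Pol}{\mathcal P}
\newcommand{\Z}{\mathcal Z}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\innprod}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Injectivity and non-injectivity of Bures--Wasserstein barycentres of stationary processes on an interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the injectivity conjecture of \cite{mpz18} is true for stationary covariances on a bounded interval whose spectra lie in a common bounded band, and that no decay condition on the spectra can replace the band limit. Namely, for any prescribed rate of decay we construct two injective stationary covariances, with atomic spectral measures, whose Bures--Wasserstein barycentre has a kernel of infinite dimension. One of the two can be taken band-limited. Alternatively, both can be taken periodic, with any period exceeding the length of the interval.
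\end{abstract}

\section{Introduction}
The Wasserstein barycentre of \cite{ac11} averages probability measures by minimising the mean squared optimal transport distance to them. For centred Gaussian measures this amounts to an average of covariances, the Bures--Wasserstein barycentre. On $\R^d$ it is nonsingular as soon as one of the covariances is. \cite{mpz18} developed the theory on separable Hilbert spaces and conjectured (their Conjecture~17) that injective covariances have an injective barycentre. In other words, averaging Gaussian measures of full support should produce a measure of full support.

Several results point in this direction. The conjecture holds when the covariances commute. \cite{mpz22} obtained its main intended consequence, the existence of transport maps from the barycentre, and showed that these maps are bounded. \cite{sp23} established injectivity of the barycentre of a random covariance $S$ under their condition B(2), which asks that $c(S)S_0\le S\le C(S)S_0$ for a fixed injective covariance $S_0$, with $c(S)>0$ and $\E C(S)<\infty$.

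In general, however, the conjecture is false: \cite{z23} showed that every covariance $\Sigma$ of infinite rank is the barycentre of injective ones. That construction begins with $\Sigma$ and conjugates it by operators built from a shift of an abstract orthonormal basis. It does not tell us whether the failure occurs within a given class of processes. A natural class to test is that of stationary processes, because it borders on the commuting case. Stationary covariances on a circle commute, whereas on an interval they generally do not.

This paper shows that the conjecture is false for stationary processes on an interval, and that high frequencies are responsible. If all the spectra lie in one bounded band, then the conjecture holds, even in its population version (Theorem~\ref{thm:pos}). If a single spectrum is allowed to be unbounded, then the barycentre can have a kernel of infinite dimension, however fast that spectrum is required to decay. The same can happen to two commuting stationary covariances on a circle once an arbitrarily short arc is left unobserved (Theorem~\ref{thm:neg}). Our counterexamples have atomic spectral measures, and we do not decide whether they can have spectral densities. In contrast with \cite{z23}, we constrain the inputs and do not prescribe the barycentre.

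\textbf{Notation}. Throughout, $H$ is the real space $L^2[-1,1]$ and $\hat x(\xi)=\int_{-1}^1x(t)e^{-\ii\xi t}\dd t$. We write $P_E$ for the orthogonal projection onto $E$ and $\Pol_m$ for the polynomials of degree less than $m$. The trace, Hilbert--Schmidt and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. A \emph{covariance} is a nonnegative trace-class operator on $H$. It is \emph{stationary} if its integral kernel is $\int\cos\xi(s-t)\dd\mu(\xi)$ for a finite symmetric \emph{spectral measure} $\mu$ on $\R$, so that
\[
\innprod{Sx}x=\int|\hat x|^2\dd\mu,\qquad \tr S=2\mu(\R).
\]
It is \emph{$W$-band-limited} if $\mu$ can be taken to be supported in $[-W,W]$. A \emph{barycentre} of a random covariance $S$ minimises $\E\,\Pi^2(S,\Sigma)$ over all covariances $\Sigma$, stationary or not, where
\[
\Pi^2(S,\Sigma)=\tr S+\tr\Sigma-2\|S^{1/2}\Sigma^{1/2}\|_1
\]
is the squared Wasserstein distance between $N(0,S)$ and $N(0,\Sigma)$. A finite collection is given the uniform distribution. A barycentre exists if $\E\tr S<\infty$, and it is unique if in addition $S$ is injective with positive probability \citep[Theorem~1]{sp23}.

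\section{Positive resolution under a band limit}
\begin{thm}\label{thm:pos}
Let $0<W<\infty$, and let $S$ be a random stationary covariance with $\E\tr S<\infty$ that is almost surely $W$-band-limited and is injective with positive probability. Then the barycentre of $S$ is injective. In particular, any finite collection of injective band-limited covariances has an injective barycentre.
\end{thm}
Since $\hat x$ is entire, a band-limited covariance is injective precisely when its spectral measure has infinite support. No comparability of the inputs is assumed. Indeed, the complex span of the functions $\hat x$ is dense in $C[-W,W]$, so an inequality $S_1\le CS_2$ between band-limited covariances forces $\mu_1\le C\mu_2$, whereas the theorem allows mutually singular spectral measures.

The idea is that for infinitely many $m$, the span of the leading $m$ eigenfunctions of the barycentre is close to $\Pol_m$. Such behaviour is familiar for the prolate spheroidal functions of \cite{sp61}. We first record three consequences of optimality, valid for any random covariance. The first is the usual fixed-point condition \citep{mpz18,sp23}. The second is a weak form of the fact that the transport maps average to the identity \citep{mpz22}.

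\begin{lem}\label{lem:opt}
Let $\Sigma$ be a barycentre of a random covariance $S$ with $\E\tr S<\infty$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $G=\Sigma^{1/2}$, and put $\tau_m=(\sum_{k\ge m}\sigma_k^2)^{1/2}$. Write $S^{1/2}G=U_SK_S$ for the polar decomposition and set $G_S=S^{1/2}U_S$. Then
\begin{enumerate}
\item[(i)] $\E G_S=G$, $\E K_S=\Sigma$ and $\Sigma\le\E S$;
\item[(ii)] $\E|\innprod x{G_Sv}|\le\|x\|\,\|Gv\|$ for all $x,v\in H$;
\item[(iii)] if $Y$ is a subspace of dimension $m$ and $s_Y(S)=\min\{\|S^{1/2}y\|:y\in Y,\ \|y\|=1\}$, then $\E s_Y(S)\le\sqrt{2m}\,\tau_m$.
\end{enumerate}
\end{lem}
\begin{proof}
The operator $G_S$ is the strong limit of $SG(GSG+\epsilon\I)^{-1/2}$ as $\epsilon\downarrow0$, so it is measurable in $S$. It satisfies $G_SG_S^*\le S$ and $G_S^*G=K_S$. For a Hilbert--Schmidt operator $\Gamma$ from any Hilbert space into $H$, let
\[
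\Phi(\Gamma)=\|\Gamma\|_2^2-2\E\|S^{1/2}\Gamma\|_1=\E\,\Pi^2(S,\Gamma\Gamma^*)-\E\tr S .
\]
Then $\Phi(\Gamma)\ge\Phi(G)$.

(i) For $\Gamma:H\to H$ we have $\|S^{1/2}\Gamma\|_1\ge\tr(G_S^*\Gamma)$, with equality at $\Gamma=G$. Hence $G$ also minimises $\|\Gamma\|_2^2-2\E\tr(G_S^*\Gamma)$, which means that $G=\E G_S$. It follows that $\E K_S=G^2$ and that $\|Gx\|^2\le\E\|G_S^*x\|^2\le\E\innprod{Sx}x$.

(ii) We may assume $\|v\|=1$. Define $\Gamma_\epsilon:H\oplus\R\to H$ by $\Gamma_\epsilon(h,t)=Gh+\epsilon tx$, and let $\Delta_\epsilon=\|S^{1/2}\Gamma_\epsilon\|_1-\tr K_S\ge0$. Optimality gives $2\E\Delta_\epsilon\le\epsilon^2\|x\|^2$. By Fatou's lemma, $\gamma=\liminf_{k\to\infty}2k^2\Delta_{1/k}$ satisfies $\E\gamma\le\|x\|^2$. Let $O_\theta:H\to H\oplus\R$ be the isometry that fixes $v^\perp$ and sends $v$ to $(v\cos\theta,\sin\theta)$. Then
\[
\Delta_\epsilon\ge\tr(G_S^*\Gamma_\epsilon O_\theta)-\tr K_S
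=\epsilon\sin\theta\,\innprod x{G_Sv}-(1-\cos\theta)\innprod{K_Sv}v .
\]
Taking $\theta=a\epsilon$ gives $\gamma\ge2a\innprod x{G_Sv}-a^2\innprod{K_Sv}v$ for every $a\in\R$. Therefore $\innprod x{G_Sv}^2\le\gamma\innprod{K_Sv}v$ almost surely, and we conclude by the Cauchy--Schwarz inequality and (i).

(iii) For $t\ge0$ define $\Gamma:H\oplus Y\to H$ by $\Gamma(h,y)=Gh+ty$. The $k$th singular value of $S^{1/2}\Gamma$ is at least the $k$th singular value $\lambda_k(K_S)$ of $K_S$, and the $m$th is also at least $ts_Y(S)$. Thus $\Phi(\Gamma)\ge\Phi(G)$ yields
\[
mt^2\ge2t\,\E s_Y(S)-2\E\lambda_m(K_S).
\]
Let $P$ project onto the orthogonal complement of $m-1$ leading eigenvectors of $G$. The min-max principle gives $\lambda_m(K_S)\le\tr(PK_SP)$, and the right-hand side has mean $\tau_m^2$ by (i). Now take $t=\E s_Y(S)/m$.
\end{proof}

We next need some standard facts on orthogonal polynomials \citep{szego}. Let $\ell_0,\ell_1,\dots$ be the orthonormal Legendre polynomials. By Rodrigues' formula,
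\begin{equation}\label{eq:leg}
|\hat\ell_j(\xi)|=c_j|\xi|^j|\varphi_j(\xi)|,\qquad c_0=\sqrt2,\quad c_j=\beta_jc_{j-1},\quad \beta_j=\frac1{\sqrt{4j^2-1}}\le\frac1j,
\end{equation}
where $\varphi_j$ is the characteristic function of the probability density proportional to $(1-t^2)^j$ on $[-1,1]$. This density has variance $1/(2j+3)$. The integration operator $Jx(t)=\int_{-1}^tx$ satisfies $J\ell_j=\beta_{j+1}\ell_{j+1}-\beta_j\ell_{j-1}$ for $j\ge1$, so it maps $\Pol_m^\perp$ into $\Pol_{m-1}^\perp$ with norm at most $2/m$. Since $m!/(m-r)!\ge(m/e)^r$, we obtain
\begin{equation}\label{eq:J}
\|J^rx\|\le(6/m)^r\|x\|,\qquad \widehat{J^rx}(\xi)=\frac{\hat x(\xi)}{(\ii\xi)^r},\qquad x\perp\Pol_m,\quad 0\le r\le m .
\end{equation}

Let $\mu$ be a finite symmetric measure on $[-W,W]$, with monic orthogonal polynomials $p_j$ and norms $h_j=\|p_j\|_{L^2(\mu)}$. If the support of $\mu$ has only $s$ points, then for $j\ge s$ we take $p_j(\xi)=\xi^{j-s}\prod_{\nu\in\operatorname{supp}\mu}(\xi-\nu)$, so that $h_j=0$. In all cases $p_j$ has the least norm among monic polynomials of degree $j$, and hence $h_{j+1}\le Wh_j$. Moreover,
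\[
p_j(\xi)=\xi^j\prod_{1\le l\le j/2}(1-\nu_{j,l}^2/\xi^2),\qquad 0\le\nu_{j,l}\le W .
\]
Define
\begin{equation}\label{eq:D}
D_j=\prod_{1\le l\le j/2}(\I+\nu_{j,l}^2J^2)=\I+\sum_{1\le r\le j/2}a_{j,r}J^{2r},\qquad 0\le a_{j,r}\le\frac{(jW^2)^r}{r!}.
\end{equation}
By \eqref{eq:J},
\begin{equation}\label{eq:mult}
(J^{m-j}D_jx)^\wedge(\xi)=\ii^{j-m}p_j(\xi)\,\hat x(\xi)/\xi^m,\qquad x\perp\Pol_m,\quad 0\le j\le m .
\end{equation}
Finally, let $Y_m=\operatorname{span}\{J^r\ell_{m-1}:0\le r\le m-1\}$, which has dimension $m$, and
\[
\theta_m=\sum_{r\ge1}\frac{(mW^2)^r}{r!}\Big(\frac6m\Big)^{2r}=e^{36W^2/m}-1 .
\]
Neither $Y_m$ nor $\theta_m$ depends on $\mu$.

\begin{lem}\label{lem:band}
There is an $m_0$, depending only on $W$, such that every $W$-band-limited covariance $S$, with $D_m$ formed from its spectral measure, satisfies
\[
\|S^{1/2}D_mx\|\le\frac{16W}m\,s_{Y_m}(S)\,\|x\|,\qquad m\ge m_0,\quad x\perp\Pol_m .
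\]
\end{lem}
\begin{proof}
Put $k=m-1$, and let $m$ be so large that $k\ge12W$, $\theta_k\le1$ and $\varphi_k\ge1/2$ on $[-W,W]$. Expanding $x$ in Legendre polynomials and using \eqref{eq:leg}, we find for $|\xi|\le W$ that
\[
|\hat x(\xi)/\xi^m|\le\|x\|\sum_{j\ge m}c_jW^{j-m}\le2c_m\|x\| .
\]
Hence \eqref{eq:mult} gives $\|S^{1/2}D_mx\|\le2c_mh_m\|x\|\le(2W/m)c_kh_k\|x\|$. It remains to show that $s_{Y_m}(S)\ge c_kh_k/8$.

The vectors $y_j=J^{k-j}D_j\ell_k$, $0\le j\le k$, form a basis of $Y_m$, because they are obtained from the $J^r\ell_k$ by a triangular matrix with unit diagonal. By \eqref{eq:J} and \eqref{eq:D}, $\|y_j\|\le(1+\theta_k)(6/k)^{k-j}$. Let $y=\sum\alpha_jy_j$ and $\alpha=(\sum\alpha_j^2W^{2(j-k)})^{1/2}$. Then
\[
\|y\|\le2\alpha\sum_{j=0}^k(6W/k)^{k-j}\le4\alpha .
\]
On the other hand, \eqref{eq:leg}, \eqref{eq:mult}, orthogonality and $h_j\ge W^{j-k}h_k$ give
\[
\|S^{1/2}y\|^2\ge\frac{c_k^2}4\int\Big|\sum_j\ii^{j-k}\alpha_jp_j\Big|^2\dd\mu=\frac{c_k^2}4\sum_j\alpha_j^2h_j^2\ge\frac{c_k^2h_k^2\alpha^2}4 .
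\]
Thus $\|S^{1/2}y\|\ge c_kh_k\|y\|/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
We use the notation of Lemma~\ref{lem:opt}. Since $s_{Y_m}(S)>0$ with positive probability, part (iii) shows that $\tau_m>0$, and so $\sigma_m>0$, for all $m$. By Ky Fan's maximum principle, part (i) and \eqref{eq:leg},
\[
\tau_{m+1}^2\le\sum_{j\ge m}\innprod{\Sigma\ell_j}{\ell_j}\le\E\tr S\sum_{j\ge m}\frac{W^{2j}}{j!^2},
\]
which decays faster than any geometric sequence. Whenever $\tau_m>2\sigma_m$ we have $\tau_{m+1}^2>\frac34\tau_m^2$. Consequently $\tau_m\le2\sigma_m$ for infinitely many $m$.

Fix such an $m\ge m_0$ and let $H_m$ be the span of $m$ leading eigenvectors of $\Sigma$. Take unit vectors $u\in H_m$ and $x\perp\Pol_m$, and write $u=Gv$ with $\|v\|\le1/\sigma_m$. By \eqref{eq:D} and Lemma~\ref{lem:band}, almost surely
\[
|\innprod x{G_Sv}|\le\frac{16W}{m\sigma_m}s_{Y_m}(S)+\sum_{1\le r\le m/2}\frac{(mW^2)^r}{r!}\,|\innprod{J^{2r}x}{G_Sv}| .
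\]
We take expectations and apply the three parts of Lemma~\ref{lem:opt}, together with \eqref{eq:J}, to get
\[
|\innprod xu|\le32W\sqrt{2/m}+\theta_m=:\eta_m .
\]
Thus $\|(\I-P_{\Pol_m})P_{H_m}\|_\infty\le\eta_m$. The two subspaces have the same dimension, so this norm equals $\|(\I-P_{H_m})P_{\Pol_m}\|_\infty$, both being the sine of the largest principal angle. As $\eta_m\to0$, every polynomial lies in the closure of the range of $\Sigma$. The range is therefore dense and $\Sigma$ is injective.
\end{proof}

\section{Negative resolution without a band limit}
\begin{thm}\label{thm:neg}
Let $\rho:[0,\infty)\to(0,\infty)$ be nonincreasing and let $n\ge2$. There exist injective stationary covariances $S_1,\dots,S_n$, with atomic spectral measures satisfying
\[
\mu_j(\{|\xi|\ge r\})\le\rho(r),\qquad r\ge0,
\]
whose (unique) barycentre has a kernel of infinite dimension. In addition, either one of the following may be imposed:
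\begin{enumerate}
\item[(a)] for a given $L>2$, all the $\mu_j$ are supported on $(2\pi/L)\mathbb Z$;
\item[(b)] for a given $W>0$, the covariances $S_1,\dots,S_{n-1}$ are $W$-band-limited.
\end{enumerate}
Moreover, the pairs of injective stationary covariances whose barycentre has a kernel of infinite dimension are dense, in trace norm, among all pairs of stationary covariances.
\end{thm}
Part (b) shows that the band limit in Theorem~\ref{thm:pos} cannot be relaxed to any decay condition, even for a single input. For instance, $\rho(r)=e^{-r^2}$ makes all the covariance functions entire. In part (a) the processes are stationary on a circle of length $L$, where their covariances commute, and are observed on an arc of length $2$. The condition $L>2$ is sharp. For $L=2$ the $S_j$ themselves commute, and for $L<2$ they cannot be injective, as their ranges consist of $L$-periodic functions.

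We build two covariances by turns, each time adding a very small operator of finite rank to one of them. We make sure that every new low frequency of one covariance is coupled to something much larger that is already present in the other. It then barely affects the range of the barycentre, which grows only in directions nearly orthogonal to the intended kernel. The mechanism is reminiscent of complete biorthogonal systems that fail to be hereditarily complete \citep{markus,bbb}, though we use no result on them.

For finite-dimensional subspaces we write
\[
\chi(E,F)=\|P_EP_F\|_\infty,\qquad\text{and}\qquad E\prec F\quad\text{if}\quad E\cap F^\perp=\{0\}.
\]
The relation $\prec$ is not transitive, but it persists when $E$ is reduced or $F$ is enlarged. Convergence of subspaces means norm convergence of their projections.

We shall use the following continuity property. Suppose that a sequence of pairs of covariances, all bounded above by one covariance $S_0$, converges in trace norm to a pair with a unique barycentre. Then the barycentres converge in trace norm to that barycentre. Indeed, by Lemma~\ref{lem:opt}(i) they lie in the trace-norm compact set $\{\Sigma:0\le\Sigma\le S_0\}$, and by continuity of $\Pi$ every limit point is a barycentre of the limiting pair.

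The next lemma rests on the known form of optimal couplings of possibly singular Gaussian vectors \citep{op82,yz25}.

\begin{lem}\label{lem:grow}
Let $Q,Q'$ be covariances of finite rank, with ranges $E\prec F$. Their barycentre is unique; denote its range by $R$. Let $B$ be a covariance of finite rank whose range $E'$ satisfies $E\subseteq E'$ and $F\prec E'$. Then, as $\epsilon\downarrow0$, the range of the barycentre of $Q+\epsilon B$ and $Q'$ converges to $R+(E'\cap F^\perp)$.
\end{lem}
\begin{proof}
A barycentre of two covariances is a Wasserstein midpoint, so it is the covariance of $(Z+Z')/2$ for a coupling of $Z\sim N(0,Q)$ and $Z'\sim N(0,Q')$ that maximises $\E\innprod Z{Z'}=\E\innprod{P_FZ}{Z'}$. Now $Z'$ is nondegenerate on $F$, and $P_F$ is injective on $E$. Hence the optimal coupling is unique and has the form $Z=TZ'$, where $T:F\to E$ is linear and $P_FT$ is a nonnegative self-adjoint operator on $F$ with range $P_FE$. Thus $R=(\I+T)F$. The operator $P_F(\I+T)$ is invertible on $F$, and $T$ vanishes on $\ker(P_FT)=F\cap E^\perp$. It follows that
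\begin{equation}\label{eq:range}
\dim R=\dim F,\qquad R\cap F^\perp=\{0\},\qquad F\cap E^\perp\subseteq R\subseteq E+F .
\end{equation}

Apply \eqref{eq:range} to the pair $Q'$, $Q+\epsilon B$, whose ranges are $F\prec E'$. The range $R_\epsilon$ of its barycentre lies in $E'+F$, has dimension $\dim E'$, and contains $N=E'\cap F^\perp$. Any limit point of $R_\epsilon$ therefore has dimension $\dim E'$ and contains $N$. By continuity of the barycentre it also contains $R$. Since $R\cap N=\{0\}$ and $\dim N=\dim E'-\dim F$, it equals $R+N$.
\end{proof}

\begin{lem}\label{lem:angle}
The following hold for finite-dimensional subspaces of $H$.
\begin{enumerate}
\item[(i)] $\chi(X,R+N)\le\chi(X,R)+2\chi(X+R,N)$.
\item[(ii)] If $A\prec E$, there is a constant $\kappa=\kappa(A,E)$ such that, for all $Y$ and $V$,
\[
\chi\big(Y,(A+V)\cap E^\perp\big)\le\kappa\,\chi(Y+E,V).
\]
\end{enumerate}
\end{lem}
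\begin{proof}
(i) We may assume that $\delta=\chi(X+R,N)\le1/2$. Write $z\in R+N$ as an orthogonal sum $z=u+(\I-P_R)w$ with $u\in R$ and $w\in N$. Then $\|u\|\le\|z\|$ and $\|w\|\le2\|z\|$, while $P_X(\I-P_R)w=P_X(\I-P_R)P_{X+R}w$ has norm at most $\delta\|w\|$.

(ii) Choose $\kappa_0$ such that $\|a\|\le\kappa_0\|P_Ea\|$ on $A$, and put $\kappa=2(\kappa_0+1)$ and $\delta=\chi(Y+E,V)$. We may assume that $\kappa_0\delta\le1/2$. If $z=a+v\perp E$ with $a\in A$ and $v\in V$, then $\|a\|\le\kappa_0\|P_Ev\|\le\kappa_0\delta\|v\|$. Hence $\|v\|\le2\|z\|$ and $\|P_Yz\|\le(\kappa_0+1)\delta\|v\|\le\kappa\delta\|z\|$.
\end{proof}

For $\nu\ge0$ let $B_\nu$ be the stationary covariance with integral kernel $\cos\nu(s-t)$. Its range is $C_\nu=\operatorname{span}\{\cos\nu t,\sin\nu t\}$. Given $\Omega\subseteq[0,\infty)$, an \emph{$\Omega$-space} is a finite sum of spaces $C_\nu$ with $\nu\in\Omega$. An \emph{$\Omega$-covariance} is a finite nonnegative combination of the corresponding $B_\nu$. Every $\Omega$-space $E$ is the range of an $\Omega$-covariance $B_E$, namely the sum of its $B_\nu$. Put $\Omega_L=\{2\pi j/L:j=0,1,2,\dots\}$. The two cases of the theorem correspond to
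\[
\text{(a)}\quad\Omega=\Omega'=\Omega_L,\quad L>2;\qquad\qquad\text{(b)}\quad\Omega=(0,W],\quad\Omega'=\Omega_4 .
\]

\begin{lem}\label{lem:ext}
In either case, let $E$ be an $\Omega$-space, $F$ an $\Omega'$-space, $Y$ a finite-dimensional subspace and $\delta>0$. Then there are an $\Omega'$-space $V$ and an $\Omega$-space $E'\supseteq E$ such that
\[
E\prec V,\qquad F+V\prec E',\qquad \chi(Y,V)<\delta,\qquad \chi(Y,E'\cap V^\perp)<\delta .
\]
\end{lem}
\begin{proof}
We first claim that for $L>2$, $\delta>0$ and arbitrary finite-dimensional $E$ and $Y$, there is an $\Omega_L$-space $V_0$ with
\begin{equation}\label{eq:high}
E\prec V_0,\qquad\chi(Y,V_0)<\delta .
\end{equation}
Start from $V_0=\{0\}$, and suppose that $\chi(Y,V_0)<\delta$ but that $E\cap V_0^\perp$ contains some $f\ne0$. The extension of $f$ by zero to $[-L/2,L/2]$ vanishes on an interval, so it is not a trigonometric polynomial. Hence $f\not\perp C_\nu$ for infinitely many $\nu\in\Omega_L$. By the Riemann--Lebesgue lemma, $\chi(Y+V_0,C_\nu)\to0$ as $\nu\to\infty$. By Lemma~\ref{lem:angle}(i), we can therefore add to $V_0$ a space $C_\nu\not\perp f$ while keeping $\chi(Y,V_0)<\delta$. This lowers the dimension of $E\cap V_0^\perp$, and the claim follows after finitely many steps. From now on $V_0$ is an $\Omega'$-space satisfying \eqref{eq:high}.

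In case (a) take $V=V_0$. The claim also gives an $\Omega$-space $V'$ with $F+V\prec V'$ and with $\chi(Y+V,V')$ as small as we please. Since $E\prec V$, Lemma~\ref{lem:angle}(ii) shows that $E'=E+V'$ will do.

In case (b) no high frequencies are available for $E'$. Instead we choose $V$ so as to force the elements of $E'\cap V^\perp$ to be nearly flat at both endpoints. Let $b=\dim(F+V_0)$ and $d=\dim E$. Let $q$ be the monic polynomial of degree $d$ for which $E$ is the solution space of $q(\partial)f=0$, where $\partial$ denotes differentiation. Note that $q(0)\ne0$. Put
\[
\Z_r=E+\Pol_{2r+2b},\qquad \Z_r^0=\{f\in\Z_r:f^{(k)}(\pm1)=0\text{ for }0\le k<r\}.
\]

\emph{Step 1: $\chi(Y,\Z_r^0)\to0$ as $r\to\infty$.} It suffices to show that any unit vectors $f_r\in\Z_r^0$, given along a sequence $r\to\infty$, have a weakly null subsequence. For $r>2d$, the function $q(\partial)f_r$ is a polynomial of degree less than $2r+2b$ that vanishes to order $r-d$ at $\pm1$. Its Fourier transform is $q(\ii\xi)\hat f_r(\xi)$, so it is not zero. Hence it is a nonzero multiple of $(1-t^2)^{r-d}g_r(\sqrt r\,t)$ for some $g_r\in\Pol_{2b+2d}$ of unit norm. A suitable nonzero multiple $\psi_r(\zeta)$ of the entire function $\hat f_r(\sqrt r\,\zeta)$ then satisfies
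\[
r^{-d/2}q(\ii\sqrt r\,\zeta)\,\psi_r(\zeta)=\int_{-\sqrt r}^{\sqrt r}(1-s^2/r)^{r-d}g_r(s)e^{-\ii\zeta s}\dd s .
\]
Pass to a subsequence along which $g_r\to g\ne0$. Locally uniformly on $\mathbb C$, the right-hand side converges to the Fourier transform over $\R$ of $e^{-s^2}g(s)$, and $r^{-d/2}q(\ii\sqrt r\,\zeta)\to(\ii\zeta)^d$. So $\psi_r$ converges uniformly on the circle $|\zeta|=2$. By the maximum principle it converges uniformly inside this circle, to an analytic function that is not identically zero. Hence $\sup_{[-1,1]}|\psi_r|\le K\|\psi_r\|_{L^2[-1,1]}$ for some constant $K$. By Plancherel's identity this gives
\[
\sup_{|\xi|\le\sqrt r}|\hat f_r(\xi)|\le K\sqrt{2\pi}\,r^{-1/4}.
\]
Thus $\hat f_r\to0$ pointwise, and $f_r\to0$ weakly. We now fix an even $r\ge2$ with $\chi(Y,\Z_r^0)<\delta$.

\emph{Step 2: choice of $V$.} For an odd positive integer $M$, let $V_M$ be the $\Omega_4$-space $\sum_{j=1}^rC_{jM\pi/2}$. A unit vector $f\in\Z_r\cap V_M^\perp$ has $\hat f(jM\pi/2)=0$ for $1\le|j|\le r$. Integrating by parts $r+1$ times, we obtain
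\[
\sum_{k=0}^{r-1}\frac{f^{(k)}(-1)-(-1)^jf^{(k)}(1)}{(\ii M\pi/2)^k}\,j^{-k}=O(M^{-r}),\qquad1\le|j|\le r,
\]
uniformly in $f$, because $\Z_r$ is finite-dimensional. There are $r$ even and $r$ odd values of $j$. Inverting the two Vandermonde systems gives $f^{(k)}(\pm1)=O(M^{k-r})$ for $k<r$. As $M\to\infty$, all limit points of such vectors $f$ therefore lie in $\Z_r^0$, and so for large $M$
\begin{equation}\label{eq:flat}
\chi(Y,\Z_r\cap V_M^\perp)<\delta .
\end{equation}
The $2r$ sines and cosines spanning $V_M$ tend weakly to zero and their Gram matrix tends to the identity, so $\chi(Y+V_0,V_M)\to0$. By Lemma~\ref{lem:angle}(i) we can fix $M$ such that \eqref{eq:flat} holds and $V=V_0+V_M$ satisfies $\chi(Y,V)<\delta$. Clearly $E\prec V$.

\emph{Step 3: choice of $E'$.} Let $E'=E+C_{\nu_1}+\dots+C_{\nu_{r+b}}$, where the $\nu_l\in(0,W]$ are small and distinct. This is the solution space of $q(\partial)\prod_l(\partial^2+\nu_l^2)f=0$. As the $\nu_l$ tend to zero, it converges to the solution space of $q(\partial)\partial^{2r+2b}f=0$, which is $\Z_r$. Limit points of unit vectors in $E'\cap V^\perp$ lie in $\Z_r\cap V_M^\perp$. So \eqref{eq:flat} gives $\chi(Y,E'\cap V^\perp)<\delta$ whenever all the $\nu_l$ are small enough.

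Finally, $F+V$ is the sum of a space of even functions and a space of odd functions, each of dimension at most $r+b$. If $(f_k)$ is a basis of the even part, the functions $\nu\mapsto\innprod{f_k}{\cos\nu t}$ are analytic and linearly independent. Hence the matrix with entries $\innprod{f_k}{\cos\nu_lt}$ has full row rank for an open dense set of $(\nu_1,\dots,\nu_{r+b})$. The same is true of the odd part, with sines. Choosing the $\nu_l$ in both sets gives $F+V\prec E'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Let $\omega_1',\omega_2',\dots$ enumerate $\Omega'$. Put $\omega_k=\omega_k'$ in case (a) and $\omega_k=W/k$ in case (b). Each of the families $(C_{\omega_k})$ and $(C_{\omega_k'})$ spans a dense subspace of $H$, by completeness of the Fourier basis or by analyticity of $\hat x$.

We construct increasing sequences of $\Omega$-covariances $Q_k$ with ranges $E_k$, of $\Omega'$-covariances $Q_k'$ with ranges $F_k$, and of subspaces $X_k$ of dimension $k$, such that
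\begin{equation}\label{eq:ind}
A_k:=F_k+C_{\omega_k'}\prec E_k,\qquad\chi(X_k,R_k)<1/2,\qquad k\ge1 .
\end{equation}
Here $R_k$ is the range of the barycentre $\Sigma_k$ of $Q_k$ and $Q_k'$. Each increment $Q_k-Q_{k-1}$ or $Q_k'-Q_{k-1}'$ can be made arbitrarily small once its frequencies have been chosen. We always make its total spectral mass at most $2^{-k}\rho(\nu)$, where $\nu$ is its largest frequency.

Start from any $\Omega$-covariance $Q_0$ and any $\Omega'$-covariance $Q_0'$, and put $Q_1'=Q_0'$. Lemma~\ref{lem:ext} provides an $\Omega$-space $E_1\supseteq E_0$ with $A_1\prec E_1$. Let $Q_1=Q_0+\epsilon B_{E_1}$ with $\epsilon>0$ small, and let $X_1$ be a line orthogonal to $R_1$.

Given stage $k$, apply Lemma~\ref{lem:ext} with
\[
E=E_k+C_{\omega_k},\qquad F=A_k+C_{\omega_{k+1}'},\qquad Y=X_k+R_k+E_k
\]
and a small $\delta$. Set $F_{k+1}=A_k+V$ and $E_{k+1}=E'$, so that
\[
F_k\prec E_k,\qquad E_k\prec F_{k+1},\qquad F_{k+1}\subseteq A_{k+1}\prec E_{k+1}.
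\]
The spaces $N'=F_{k+1}\cap E_k^\perp$ and $N=E_{k+1}\cap F_{k+1}^\perp$ are orthogonal to each other. We have $\chi(Y,N)<\delta$ because $N\subseteq E'\cap V^\perp$. Lemma~\ref{lem:angle}(ii) gives $\chi(Y,N')\le\kappa\delta$, where $\kappa=\kappa(A_k,E_k)$ does not depend on $\delta$. Thus $\chi(Y,N'+N)\le(\kappa+1)\delta$. If $\delta$ is small enough, the sum $R_k+N'+N$ is therefore direct and, by Lemma~\ref{lem:angle}(i),
\[
\chi(X_k,R_k+N'+N)<1/2 .
\]

Let $Q_{k+1}'=Q_k'+\epsilon'B_{F_{k+1}}$, and let $R'$ be the range of the barycentre of $Q_k$ and $Q_{k+1}'$. By Lemma~\ref{lem:grow}, $R'\to R_k+N'$ as $\epsilon'\downarrow0$. Since the sum above is direct, also $R'+N\to R_k+N'+N$. Fix $\epsilon'>0$ so small that $\chi(X_k,R'+N)<1/2$. Next let $Q_{k+1}=Q_k+\epsilon B_{E_{k+1}}$. By Lemma~\ref{lem:grow} again, $R_{k+1}\to R'+N$ as $\epsilon\downarrow0$. Fix $\epsilon>0$ so small that $\chi(X_k,R_{k+1})<1/2$. We obtain $X_{k+1}$ by adding to $X_k$ a line orthogonal to $X_k+R_{k+1}$. Then \eqref{eq:ind} holds at stage $k+1$.

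The sequences $Q_k$ and $Q_k'$ increase, and converge in trace norm to stationary covariances $S$ and $S'$ with atomic spectral measures. Both are injective, since $S$ dominates a positive multiple of each $B_{\omega_k}$, and $S'$ a positive multiple of each $B_{\omega_k'}$. Their barycentre $\Sigma$ is thus unique, and $\Sigma_k\to\Sigma$. For $h\in H$ and $k\ge j$, \eqref{eq:ind} gives $\|P_{X_j}\Sigma_kh\|\le\frac12\|\Sigma_kh\|$. In the limit, $\|P_{X_j}z\|\le\frac12\|z\|$ for every $z$ in the closure of the range of $\Sigma$. Hence $X_j\cap(\ker\Sigma)^\perp=\{0\}$, so that $\dim\ker\Sigma\ge j$ for every $j$.

If $Q_0=Q_0'=0$, the spectral measures of $S$ and $S'$ give mass at most $\sum_{k\ge1}2^{-k}\rho(r)=\rho(r)$ to $\{|\xi|\ge r\}$. This proves (a) and (b) for $n=2$. For general $n$, take $S_1=\dots=S_{n-1}=S/(n-1)^2$ and $S_n=S'$. By the formula for $\Pi$, the barycentre then minimises
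\[
\Xi\mapsto\tr\Xi-\frac2n\big(\|S^{1/2}\Xi^{1/2}\|_1+\|S'^{1/2}\Xi^{1/2}\|_1\big),
\]
so by homogeneity it equals $(2/n)^2\Sigma$.

It remains to prove density. A stationary covariance equals $\int B_{|\xi|}\dd\mu(\xi)$, and $\nu\mapsto B_\nu$ is bounded and continuous in trace norm. Any pair of stationary covariances can therefore be approximated by a pair $Q_0,Q_0'$ of $\Omega_L$-covariances with $L$ large. The construction in case (a) changes each of $Q_0,Q_0'$ by at most $2\rho(0)$ in trace norm, and $\rho(0)$ may be taken arbitrarily small.
\end{proof}

\end{document}
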